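# A Short Proof of the Active Root Bound for Root Radius Optimization with Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The largest modulus of a root of a polynomial is called its root radius. Eaton, Grundel, Gürbüzbalaban and Overton proved that when this quantity is minimized over real or complex monic polynomials of degree $n$ under $k$ consistent affine constraints, $1\le k\le n$, some minimizer has at most $k-1$ roots of less than maximal modulus. We give a short proof, the same for both fields, by showing that any minimizer whose coefficient vector has largest Euclidean norm has this property. The proof examines one linear system, using compactness, continuity of roots and Cramer's rule.

**Keywords** root radius · polynomial optimization · active roots · extreme points

**Mathematics Subject Classification** 26C10, 90C26, 93D15

## 1 Introduction

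The root radius $\rho(p)$ of a nonconstant polynomial $p$ is the radius of the smallest closed disk about the origin that contains its roots. It governs the decay rate of a linear recurrence with characteristic polynomial $p$. In single-input, single-output feedback design, the coefficients of $p$ depend affinely on those of the controller, so the search for the fastest decay leads to minimizing $\rho$ over an affine set of monic polynomials.

Call a root of $p$ *active* if its modulus is $\rho(p)$ and *inactive* otherwise. Roots are always counted with multiplicity. Eaton, Grundel, Gürbüzbalaban and Overton [3, Theorem 41] showed that, for real or complex monic polynomials of degree $n$ under $k$ consistent, independent affine constraints, $1\le k\le n$, some optimal polynomial has at most $k-1$ inactive roots. For $k=1$, Blondel, Gürbüzbalaban, Megretski and Overton [1] had earlier proved more: some optimal polynomial has all its roots at one point in the complex case, and at no more than two real points $\pm\gamma$ in the real case.

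The proof in [3] improves an arbitrary optimal polynomial in stages. (Our numbering and comparisons refer to the preprint version of [3], the one whose proof we have examined.) After four preparatory results on ranks, it perturbs the active roots individually, with separate constructions for the two fields. The real or complex implicit function theorem then shows that there must be a feasible line along which only the inactive roots move. This line is followed until another root becomes active, and the procedure starts again.

We instead specify the desired polynomial at the outset: *take an optimal polynomial of largest norm*. As a small example, consider monic quadratics subject to $p(1)=0$. These are the polynomials $(z-1)(z-c)$, and they are optimal when $|c|\le1$. Those with $|c|<1$ have an inactive root, so some choice is necessary. The squared norm $1+|1+c|^2+|c|^2$ is largest at $c=1$, where both roots are active.

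Two of our ingredients come from earlier work. From [3] we take the factorization into active and inactive parts, and the idea of shrinking the active roots while the inactive part restores the constraints. The observation that a suitable factor of an extreme polynomial cannot be moved within the constraints is used by Riener and Schabert [5, Theorem 2.8] for real-rooted polynomials. Debus, Riener and Schabert [2, Theorems 2.4 and 3.3] use it for polynomials with roots in a closed half-plane, where it bounds the number of interior roots by $k$. That observation alone cannot give $k-1$ (see Example 5.2).

The simplification comes from joining these ideas in a single linear system, obtained by dilating all active roots by a common factor. The choice of polynomial makes this system nonsingular, and solving it finishes the proof. We need no rank lemmas, implicit function theorem, continuation along a line or iteration, and no separate treatment of real roots, conjugate pairs and complex coefficients.

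Section 2 illustrates the argument for one constraint and is not used later. Section 3 fixes notation, and Section 4 proves the theorem. Section 5 gives two examples, and Section 6 concludes.

## 2 The Simplest Case

One affine constraint on a monic polynomial can be written as $L(p)=0$, with $L$ a linear functional. Let $p$ be an optimal polynomial of largest norm, and write $p=uv$, where the monic factors $u$ and $v$ carry the active and inactive roots. Suppose that $v$ is not constant.

If $L(u)=0$, then $p\pm\varepsilon u=u(v\pm\varepsilon)$ are both optimal for small $\varepsilon>0$, and one has larger norm than $p$. So $L(u)\ne0$. Let $u_t$ be the monic polynomial whose roots are $t$ times those of $u$. For $t$ slightly less than $1$, the polynomial

$$u_t\cdot\Big(v-\frac{L(u_tv)}{L(u_t)}\Big)$$

is feasible. Its second factor tends to $v$ as $t\to1$, so its root radius is eventually less than that of $p$. This contradiction shows that all roots of $p$ are active. With several constraints, Cramer's rule replaces the division by $L(u_t)$.

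## 3 The Root Radius on Affine Sets

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Write $\mathcal P_d$ for the space of polynomials over $\mathbb F$ of degree at most $d$, and $\|p\|$ for the Euclidean norm of the coefficient vector of $p$.

The constant term of an affine constraint on a monic polynomial can be regarded as a multiple of the leading coefficient. Thus the feasible set given by $k$ affine constraints has the form

$$\mathcal A=\{p \text{ monic of degree } n \text{ over } \mathbb F:\ L(p)=0\},\qquad L:\mathcal P_n\to\mathbb F^k\ \text{ linear}. \tag{1}$$

We assume that the constraints are consistent, that is, $\mathcal A\neq\emptyset$. They need not be independent. A minimizer of $\rho$ on $\mathcal A$ is called *optimal*.

The only outside result we use is classical: the multiset of roots of a monic polynomial of fixed degree depends continuously on the coefficients [4]. In particular, $\rho$ is continuous on the monic polynomials of each positive degree.

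By Vieta's formulas, the coefficient of $z^{n-j}$ in $p\in\mathcal A$ has modulus at most $\binom nj\rho(p)^j$. Hence the lower level sets of $\rho$ on $\mathcal A$ are compact. The optimal polynomials therefore form a nonempty compact set, and this set has a member of largest norm.

## 4 Optimizing the Root Radius

**Theorem 4.1 (Active roots, real and complex coefficients)** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $1\le k\le n$, and let the set $\mathcal A$ in (1) be nonempty. Then some optimal polynomial has at most $k-1$ inactive roots, and hence at least $n-k+1$ active roots. In fact, this is true of every optimal polynomial of largest norm.*

*Proof* Let $p$ be an optimal polynomial of largest norm, and put $\gamma=\rho(p)$. Write $p=uv$, where the monic factors $u$ and $v$ carry the active and inactive roots. Both have coefficients in $\mathbb F$, since conjugate roots have equal modulus. Suppose that $m=\deg v\ge k$. Then $0\le\rho(v)<\gamma$, so by continuity

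$$\rho(v+h)<\gamma\quad\text{for all sufficiently small } h\in\mathcal P_{m-1}. \tag{2}$$

For $t>0$, the monic polynomial $u_t(z)=t^{n-m}u(z/t)$ has root radius $t\gamma$. The product $u_t\cdot(v+h)$ is feasible exactly when

$$L(u_th)=-L(u_tv). \tag{3}$$

This is a system of $k$ linear equations in the $m$ coefficients of $h\in\mathcal P_{m-1}$, and its entries are continuous in $t$.

At $t=1$ the system reads $L(uh)=0$, and its only solution is $h=0$. Indeed, if $h$ is a solution, then by (2) both polynomials $p\pm\varepsilon uh=u\cdot(v\pm\varepsilon h)$ are optimal for small $\varepsilon>0$. Their squared norms have average $\|p\|^2+\varepsilon^2\|uh\|^2$, so the choice of $p$ forces $h=0$.

Since $m\ge k$, it follows that the system is square and is nonsingular at $t=1$. By Cramer's rule, it has a solution $h_t$ for $t$ near $1$, and $h_t\to0$ as $t\to1$. For $t$ slightly less than $1$, the feasible polynomial $u_t\cdot(v+h_t)$ then has root radius $\max\{t\gamma,\rho(v+h_t)\}<\gamma$, by (2). This contradicts the optimality of $p$. $\square$

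**Remark 4.2 (Other optimal polynomials)** The norm served only to ensure that $p$ is not the midpoint of a nontrivial segment of optimal polynomials. The bound therefore holds for every optimal polynomial with that property, including each extreme point of the convex hull of the optimal set.

**Remark 4.3 (Strict local minimizers)** The bound also holds at every strict local minimizer $p$ of $\rho$ on $\mathcal A$. If $L(uh)=0$, the feasible polynomials $p\pm\varepsilon uh$ have root radius $\rho(p)$ for small $\varepsilon$, so strictness forces $h=0$. The last paragraph of the proof then contradicts local optimality, because $u_t\cdot(v+h_t)\to p$.

## 5 Examples

**Example 5.1 (The bound is sharp)** For either field and any $1\le k\le n$, require the coefficient of $z^{k-1}$ to be $1$ and all lower coefficients to vanish. These $k$ independent constraints say that $p=z^{k-1}g$, where $g$ is monic of degree $n-k+1$ and $g(0)=1$.

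The moduli of the roots of $g$ have product $1$. Hence $\rho(p)\ge1$, with equality exactly when all roots of $g$ lie on the unit circle, as they do for $g=z^{n-k+1}+1$. Every optimal polynomial thus has exactly $k-1$ inactive roots.

**Example 5.2 (Extremality alone is not enough)** Take $\mathbb F=\mathbb R$, $n=2$ and $k=1$, with feasible polynomials $z^2+az+1$. Those with root radius at most $2$ form the segment $|a|\le5/2$. Its endpoints $(z-2)(z-\frac12)$ and $(z+2)(z+\frac12)$ each have $k$ inactive roots.

At the optimal level $1$, the segment shrinks to $|a|\le2$, and its endpoints $(z\pm1)^2$ have no inactive roots. Together with the example in Section 1, this shows that neither extremality nor optimality suffices by itself.

## 6 Concluding Remarks

The bound $k-1$ reflects two properties of the linear map $h\mapsto L(uh)$, from perturbations of the inactive factor to $\mathbb F^k$. It is injective because $p$ has largest norm, and it is not bijective because $p$ is optimal. Its domain, whose dimension is the number of inactive roots, must therefore have dimension less than $k$.

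Like the theorem of [3], Theorem 4.1 concerns activity only. It does not include the multiplicity results of [1] for one constraint, and it does not provide an efficient method for computing an optimal polynomial.
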